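# Sharp Limits on Approximating Markovian Traffic Equilibria by Marginal Distribution Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Markovian marginal distribution model of Ahipaşaoğlu, Arıkan and Natarajan describes the link errors at a node by their marginals alone, which makes the traffic equilibrium tractable. We determine how closely it can imitate a general Markovian traffic equilibrium when the marginals may be chosen freely. Errors are integrable, have mean zero and are independent across nodes. Accuracy is measured by the factor by which the true errors must be rescaled to bracket the model at all link costs. A factor of 2 is achievable for three outgoing links under arbitrary dependence, and for any number of links under independence or negative lower orthant dependence. There are three independent errors for which no marginals do better, and for four links no universal factor exists. The factor does not compound over the network, and it determines the exact worst case of a normalized error in the equilibrium flows. Conversely, every marginal distribution model on $n$ links is within a factor $2-1/\lceil n/2\rceil$ of an additive random utility model, and this is sharp.

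**Keywords:** Markovian traffic equilibrium, marginal distribution model, lower bounds

## 1 Introduction

In the Markovian traffic equilibrium (MTE) of Baillon and Cominetti (2008), travelers choose one link at a time according to a random utility model. The errors at a node may have a general joint distribution, but evaluating the model then requires multidimensional integration. Ahipaşaoğlu, Arıkan and Natarajan (2019), henceforth AAN, avoid this with the Markovian marginal distribution model (M-MDM), which needs only one-dimensional integrals. They ask which correlation structures it fits well. Their simulations suggest a good fit under negative correlation or independence, and a poorer one under positive correlation.

The marginals supplied to the M-MDM need not be the true ones. For instance, AAN show that exponential marginals reproduce independent Gumbel errors exactly. One might therefore hope that well-chosen marginals can reproduce any MTE, at least approximately. This paper determines how far that is possible for integrable, mean-zero errors that are independent across nodes. We say that marginals achieve a factor $\kappa$ if, for all link costs, their expected minimum cost lies between that of the true errors and that of the true errors multiplied by $\kappa$. Our contributions are the following.

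(a) With three outgoing links, a factor of 2 is achievable under every dependence structure. The marginals are obtained by subtracting the median of the three errors from each error. With any number of links, the true marginals achieve a factor of 2 if the errors are independent or negatively lower orthant dependent.

(b) These results cannot be improved. We give three independent errors for which no marginals achieve a factor below 2. With four links no universal factor exists: for a nested logit model with two nests of two links and a common nest parameter, no marginals achieve a better factor than plain logit. For probit models we determine the best factor up to a multiple of 4.

(c) The factor controls the congested equilibrium on networks of any size. We measure flow error on a scale from 0 to 1, with marginals chosen before the link cost functions are known. The best guarantee is exactly $1-1/\sqrt2$ for the nodes in (a), and is the trivial value 1 once arbitrary four-link nodes are allowed.

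(d) In the opposite direction, every marginal distribution model on $n$ links is within a factor $2-1/\lceil n/2\rceil$ of an additive random utility model. This constant is optimal for every $n\ge2$.

## 2 Markovian Choice and Its Approximation

A node with two links shows why the choice of marginals matters. Suppose the errors are jointly normal with standard deviation $\sigma$ and correlation $\rho$. Travelers respond only to the difference of the errors. The M-MDM with the true marginals treats the errors as perfectly negatively correlated, so it overstates this difference when $\rho>-1$. With normal marginals of standard deviation $\sigma\sqrt{(1-\rho)/2}$, it is exact. The question is what remains of this repair at larger nodes.

### 2.1 Notation

Consider a node with $n$ outgoing links, and let $\Delta$ be the unit simplex in $\mathbb R^n$. Let $\theta$ be the law of the error vector $\epsilon$, and write $c\theta$ for the law of $c\epsilon$. Errors and marginals are always *centered*, meaning integrable with mean zero. Define

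$$W_\theta(v)=E\max_j\,(v_j+\epsilon_j),\qquad \Omega_\theta(p)=\sup\{E\,\epsilon_J:\ P(J=j)=p_j\ \ \forall j\}.$$

Here $v_j$ is minus the sum of the cost of link $j$ and the expected cost from its head, so $-W_\theta(v)$ is the expected minimum cost. The index $J$ may depend on $\epsilon$ and on additional randomness. We call $\Omega_\theta$ the *gain* of the model.

For an integrable variable $X$ with distribution function $F$, let

$$T_X(s)=\int_{1-s}^1F^{-1}(u)\,du=\max\{E[Xa]:\ 0\le a\le1,\ Ea=s\}. \tag{1}$$

Given marginals $F=(F_1,\dots,F_n)$ and variables $X_j\sim F_j$, the marginal distribution model (MDM) has gain and value

$$S_F(p)=\sum_jT_{X_j}(p_j),\qquad W_F(v)=\max_{p\in\Delta}\{v\cdot p+S_F(p)\}. \tag{2}$$

This is the convex formulation in Section 3 of AAN. We use it for all centered marginals, including those with atoms. The next lemma collects standard facts. All proofs are in Appendix A.

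**Lemma 1.** *The gains $\Omega_\theta$ and $S_F$ are continuous, concave and nonnegative on $\Delta$, and vanish at its vertices. Moreover:*

*(i) $W_\theta(v)=\max_{p\in\Delta}\{v\cdot p+\Omega_\theta(p)\}$ and $\Omega_{c\theta}=c\,\Omega_\theta$ for $c>0$. Two gains are ordered pointwise if and only if their value functions are ordered in the same way.*

*(ii) If $\theta$ has marginals $F$, then $\Omega_\theta\le S_F$.*

*(iii) $W_F(v)\le\lambda+\sum_jE(v_j+X_j-\lambda)_+$ for every real $\lambda$.*

*(iv) For $j\ne k$, the function $g_{jk}(s):=\Omega_\theta(se_j+(1-s)e_k)$ equals $T_{\epsilon_j-\epsilon_k}(s)$.*

### 2.2 Literature Review

The MDM is due to Natarajan et al. (2009), and Lemma 1(iii) goes back to Lai and Robbins (1976). Mishra et al. (2014) showed that the MDM contains the logit model, and AAN carried this to networks. The representation of random utility by a concave gain appears in Hofbauer and Sandholm (2002), and in the transport form used here in Chiong et al. (2016). Separable gains such as $S_F$ are studied by Fudenberg et al. (2015). Yao and Zhang (2026) develop Markovian traffic equilibria for general perturbed utility models.

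Earlier comparisons of these model classes mostly concern exact representation. Feng et al. (2015) show that perturbed utility and random utility coincide for two alternatives but not in general. The closest work is Ruan et al. (2022). They characterize the assortment data that an MDM can represent, show that neither the MDM nor the random utility class contains the other, and compute the best MDM fit to a given data set. We ask instead for the best worst-case guarantee over all costs.

A second related line bounds the price of ignoring dependence. For nonnegative variables, the expected maximum under any coupling is at most $e/(e-1)$ times its value under independence (Agrawal et al., 2012; Chollete et al., 2023; see also Kontorovich, 2023). That bound allows a loss proportional to the level of the utilities, however small the errors are. Link choice is unchanged when a constant is added to all utilities, so we rescale the errors only. Comparing with a rescaled instance is in the spirit of the bicriteria bound of Roughgarden and Tardos (2002). To our knowledge, the constants below have not been obtained before.

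### 2.3 The Approximation Factor

**Definition 1.** *Marginals $F$ achieve the factor $\kappa\ge1$ for $\theta$ if*

$$\Omega_\theta\le S_F\le\kappa\,\Omega_\theta\quad\text{on }\Delta, \tag{3}$$

*or equivalently if $W_\theta\le W_F\le W_{\kappa\theta}$ on $\mathbb R^n$. The infimum of the achievable factors is $\kappa(\theta)$, with $\kappa(\theta)=\infty$ if there are none.*

Restricting to centered marginals loses nothing, because (3) at the vertices forces zero means. Placing the whole factor on the right also loses nothing, because marginals can be rescaled.

For two links, let $D=\epsilon_1-\epsilon_2$ and take the laws of $D/2$ and $-D/2$ as marginals. Then $S_F(s,1-s)=T_D(s)$, so $\kappa(\theta)=1$. Every node in the grid experiment of AAN has at most two outgoing links. The discrepancy they observe under positive correlation therefore disappears when the marginals are recalibrated.

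## 3 Approximation at a Single Node

Adding a common random term to all errors leaves choices unchanged but changes the marginals. With three links, one choice of that term works for every joint distribution.

**Proposition 1.** *Let $\theta$ be any centered law on three links, and let $m$ be the median of the three numbers $\epsilon_1,\epsilon_2,\epsilon_3$. Let $F_j$ be the law of $\epsilon_j-m+Em$. Then $F$ achieves the factor 2.*

These marginals typically have an atom. If $\theta$ has a positive density, they can be smoothed to satisfy the density assumption A3 of AAN, with factor $2+\eta$ for any $\eta>0$ (see Appendix A.2).

For larger nodes we use a family of joint distributions built from antithetic pairs (Hammersley and Morton, 1956). Draw a random matching of the $n$ links, which may be empty. Draw one independent uniform variable on $(0,1)$ for each unmatched link and each matched pair. An unmatched link takes its variable as $U_j$. In a matched pair $\{j,k\}$, one link takes the variable as $U_j$ and the other takes $U_k=1-U_j$. Finally, set $\epsilon_j=F_j^{-1}(U_j)$.

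**Lemma 2.** *If every pair of links is matched with probability at least $\gamma$, the resulting law $\theta$ satisfies*

$$\tfrac{1+\gamma}{2}\,S_F\le\Omega_\theta\le S_F .$$

The proof uses the idea of contention resolution (Feige and Vondrák, 2010). An additional step restores the prescribed choice probabilities and controls the lower tails of the errors.

The empty matching gives independent errors. More generally, errors are *negatively lower orthant dependent* (NLOD) if $P(\epsilon_j\le z_j\ \forall j)\le\prod_jP(\epsilon_j\le z_j)$ for all $z$. This includes independent errors, negatively associated errors, and Gaussian copulas with nonpositive correlations.

**Proposition 2.** *For centered NLOD errors on any number of links, the true marginals achieve the factor 2.*

### 3.1 Lower Bounds

The next result shows that Propositions 1 and 2 are both optimal, even if the marginals are designed with full knowledge of $\theta$.

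**Proposition 3.** *Let $G$ and $G'$ be centered standard Gumbel variables and let $Z$ be standard normal, all independent. For the law $\theta$ of $(-G',G,Z)$, we have $\kappa(\theta)=2$.*

The obstruction is cyclic. A separable gain has the same sum at three points placed clockwise on the edges of the simplex as at the corresponding counterclockwise points. Hence (3) implies

$$g_{12}(s)+g_{23}(s)+g_{31}(s)\le\kappa\,\big[g_{21}(s)+g_{32}(s)+g_{13}(s)\big], \tag{4}$$

and the same inequality with the two sums exchanged.

Proposition 3 uses small $s$, but the obstruction is not confined to the tails. Let $\epsilon$ be a uniformly random cyclic shift of $(1,0,-1)$. At $s=1/3$, the two sums in (4) equal 1 and 2, so again $\kappa(\theta)=2$.

With a fourth link, the factor can be arbitrarily large.

**Proposition 4.** *Let $\theta_\mu$ be the centered nested logit law with nests $\{1,2\}$ and $\{3,4\}$ and parameter $\mu\in(0,1]$ (McFadden, 1978), so that*

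$$W_{\theta_\mu}(v)=\ln\Big[(e^{v_1/\mu}+e^{v_2/\mu})^\mu+(e^{v_3/\mu}+e^{v_4/\mu})^\mu\Big].$$

*Then $\kappa(\theta_\mu)=1/\mu$. This value is attained by the exponential marginals that give the plain logit model.*

In this example, the freedom to use skewed, heavy-tailed or unequal marginals does not improve the factor at all. The lower bounds in Propositions 3 and 4 use only separability, so they hold for every gain of the form $\sum_j\varphi_j(p_j)$.

### 3.2 Special Case: Multinomial Probit

For normal errors, the correlation structures that admit a good fit can be read from the covariance matrix.

**Proposition 5.** *Let $\theta$ be a centered normal law on $n\ge2$ links. Suppose that $\epsilon_j-\epsilon_k$ has standard deviation $d_{jk}>0$ for $j\ne k$, and put*

$$\sigma_j=\min_{k\ne j}d_{jk},\qquad Q=\max_{j\ne k}\frac{d_{jk}}{\sigma_j+\sigma_k}.$$

*Then $Q\le\kappa(\theta)\le4Q$. The upper bound is achieved by the marginals $N(0,2Q^2\sigma_j^2)$.*

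The factor is thus large exactly when two links are far apart in the distance $d$ while each has a much closer neighbor. Positive correlation alone is harmless. For example, equicorrelated errors with equal variances have $Q=1/2$ for every correlation below 1.

## 4 Error in the Equilibrium Flows

We now consider a directed network with fixed demands and any number of destinations. Cycles and parallel links are allowed. We assume the following.

**A1** Errors at different nodes are independent. The errors at node $i$ for destination $d$ have a centered law $\theta_{id}$, and the M-MDM uses centered marginals $F_{id}$ there.

**A2** Each link cost function $\tau_a$ is continuous, nonnegative and strictly increasing.

Let $x=(x^d_a)\ge0$ satisfy flow conservation for each destination, and let $f_a(x)=\sum_dx_a^d$. Write $x_i^d$ for the vector of flows leaving $i$ towards $d$. Extend each gain from $\Delta$ to the nonnegative orthant by positive homogeneity, and set

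$$R(x)=\sum_{i,d}\Omega_{\theta_{id}}(x_i^d),\qquad R^*(x)=\sum_{i,d}S_{F_{id}}(x_i^d).$$

An MTE is a solution of

$$Z(\theta)=\inf_x\ \sum_a\int_0^{f_a(x)}\tau_a(u)\,du-R(x). \tag{5}$$

Appendix A.1 recalls the connection with the fixed point definition. Replacing $R$ by $R^*$ gives the MTE-MDM program in Proposition 4 of AAN. We denote its value by $Z^*$.

**Definition 2.** *Let $x$ be an MTE and $x^*$ an MTE-MDM, with link flows $f$ and $f^*$. Their flow error is*

$$\delta=\frac{\sum_a\big(\tau_a(f_a^*)-\tau_a(f_a)\big)(f_a^*-f_a)}{R(x)+R^*(x^*)},$$

*with $0/0=0$.*

The numerator vanishes only when $f=f^*$. It is at least $\alpha\|f^*-f\|_2^2$ if all cost functions have slope at least $\alpha$. Each term in the denominator is the total travel cost minus the total expected perceived cost in the corresponding model.

For lower bounds we use the *bypass network*. It has one unit of demand from $o$ to $d$, a bypass link $(o,d)$, an entry link $(o,i)$, and $n$ parallel links from $i$ to $d$. Both models have zero errors at $o$. At $i$, the true law is $\theta$ and the marginals are $F$.

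**Proposition 6.** *Assume A1 and A2.*

*(i) On every network, $0\le\delta\le1$. If $\Omega_{\theta_{id}}/b\le S_{F_{id}}\le b\,\Omega_{\theta_{id}}$ for all $i,d$ and some $b\ge1$, then $\delta\le1-1/b$.*

*(ii) If every $F_{id}$ achieves the factor $\kappa$, then $Z(\kappa\theta)\le Z^*\le Z(\theta)$, and the numerator of $\delta$ is at most $(1-1/\kappa)R^*(x^*)$.*

*(iii) On the bypass network, every centered $\theta$ satisfies*

$$\inf_F\ \sup_\tau\ \delta=1-\frac1{\sqrt{\kappa(\theta)}}.$$

*Affine cost functions suffice in the supremum.*

Part (ii) gives an error bound that can be evaluated from the MTE-MDM solution alone. Part (iii) shows that Definition 1 measures exactly the worst-case flow error. The marginals there are fixed before the cost functions, as they are when a calibrated model is used to evaluate new tolls or capacities.

**Corollary 1.** *Assume A1 and A2. Let the marginals depend on the network, the demands and the true error laws, but not on the cost functions, and let error-free nodes be modelled as error-free. The best bound on $\delta$ that can be guaranteed over each class of networks is as follows.*

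| Nodes allowed | Supremum of $\kappa(\theta)$ | Best bound on $\delta$ |
|---|---|---|
| At most two links, any dependence | 1 | 0 |
| At most three links, any dependence | 2 | $1-1/\sqrt2$ |
| Any number of links, NLOD errors | 2 | $1-1/\sqrt2$ |
| At most four links, any dependence | $\infty$ | 1 |

The bound $1-1/\sqrt2\approx0.293$ follows from Proposition 6(i) after scaling the marginals of Propositions 1 and 2 by $1/\sqrt2$. It also holds for networks that mix nodes from the first three rows. The matching lower bounds follow from Propositions 3, 4 and 6(iii). In the last row, the guarantee is no better than that of the Wardrop model, which ignores the errors and has $R^*=0$.

## 5 Approximating the M-MDM by Random Utility

The extremal joint distribution behind the M-MDM changes with the link costs, so the model need not describe any fixed population of travelers. Our last result determines how far from such a population it can be.

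**Proposition 7.** *Let $n\ge2$ and $\kappa_n=2-1/\lceil n/2\rceil$.*

*(i) There is a copula, depending only on $n$, such that for all centered marginals $F$, the law $\theta$ with this copula and these marginals satisfies $\Omega_\theta\le S_F\le\kappa_n\Omega_\theta$.*

*(ii) Let each $F_j$ be uniform on $\{-1,1\}$. If a centered law $\theta$, with any marginals and any dependence, satisfies $\Omega_\theta\le S_F\le\kappa\,\Omega_\theta$, then $\kappa\ge\kappa_n$.*

In particular, the optimal constant is $3/2$ for three or four links. Independence gives the factor 2, so no other copula improves on it in the limit of large $n$.

## 6 Conclusion

With suitable marginals, the M-MDM is within a factor of 2 in error scale of every MTE whose nodes have at most three outgoing links or NLOD errors. No choice of marginals improves this constant, and no constant holds for general four-link nodes. Better worst-case guarantees therefore require a gain that is not separable over the outgoing links, or a change in the network representation. We do not know whether pairwise negative dependence suffices for the factor 2 in Proposition 2.

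## A Proofs

### A.1 Proof of Lemma 1 and the Equilibrium Condition

Mixing two selection rules shows that $\Omega_\theta$ is concave. Taking $J$ independent of $\epsilon$ shows that it is nonnegative. It vanishes at the vertices because the errors are centered.

An index $J$ with law $p$ can be changed into an index $J'$ with law $p'$ so that $P(J\ne J')=\|p-p'\|_1/2$. This changes the expected error by at most $2E[\|\epsilon\|_\infty\mathbf 1\{J\ne J'\}]$, and integrability gives continuity. For centered $X$, the function $T_X$ is continuous and concave and vanishes at 0 and 1. This gives the stated properties of $S_F$.

For (i), maximize $E[v_J+\epsilon_J]$ first over indices with law $p$ and then over $p$. The scaling identity is immediate. A continuous concave gain is recovered from its value function as $\inf_v\{W(v)-v\cdot p\}$, which proves the equivalence of the orders.

By (1), $E[\epsilon_j\mathbf 1\{J=j\}]\le T_{\epsilon_j}(p_j)$, and summing over $j$ gives (ii). Also by (1), $v_jp_j+T_{X_j}(p_j)\le\lambda p_j+E(v_j+X_j-\lambda)_+$, and summing gives (iii). For (iv), an index in $\{j,k\}$ satisfies $E\epsilon_J=E[(\epsilon_j-\epsilon_k)\mathbf 1\{J=j\}]$. □

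The first term in (5) is convex and differentiable, and $R$ is concave. Hence a feasible $x$, with $t=\tau(f(x))$, solves (5) if and only if

$$t\cdot f(x)-R(x)\le t\cdot f(y)-R(y)\quad\text{for all feasible }y. \tag{6}$$

The same holds for $R^*$.

The usual fixed point definition implies (6). Let $w_i^d$ be the expected costs and $h_i^d$ the demands. At each node, Lemma 1(i) gives $-w_i^d\ge v\cdot p+\Omega_{\theta_{id}}(p)$, with equality at the choice probabilities. Multiply by the outflow and sum over $i$ and $d$. Flow conservation gives $t\cdot f(y)-R(y)\ge\sum h_i^dw_i^d$, with equality at $y=x$. In particular, $R(x)=t\cdot f(x)-\sum h_i^dw_i^d$.

### A.2 Proof of Proposition 1

Put $Y_j=\epsilon_j-m$ and $c=-Em$. Then $EY_j=c$ for every $j$, and $X_j=Y_j-c$ has law $F_j$. The vector $X$ differs from $\epsilon$ by a common centered term, so

$$W_\theta(v)=E\max_j(v_j+X_j),\qquad W_{2\theta}(v)=E\max_j(v_j+2X_j).$$

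Lemma 1(i) and (ii) give $W_\theta\le W_F$.

It remains to show that $W_F(v)\le W_{2\theta}(v)$. Adding a constant to all $v_j$ adds it to both sides. After relabelling the links, we may therefore assume

$$v_1=a,\qquad v_2=-a,\qquad v_3\le-a,\qquad a\ge0 .$$

We claim that every $y\in\mathbb R^3$ with median zero satisfies

$$y_1+\sum_{j=1}^3(v_j+y_j)_+\ \le\ M:=\max_j(v_j+2y_j). \tag{7}$$

Such a vector has at most one positive and at most one negative coordinate. Averaging two terms of the maximum gives

$$M\ge y_1+y_k+\tfrac12(a+v_k),\qquad k=2,3. \tag{8}$$

*Case 1: $v_k+y_k>0$ for some $k\in\{2,3\}$.* Then $y_k>0$, so the other two coordinates are nonpositive. Thus $(a+y_1)_+\le a$, and the term of the remaining link vanishes. The left side of (7) is at most $y_1+y_k+a+v_k$. Since $a+v_k\le0$, this is at most $M$ by (8).

*Case 2: $v_k+y_k\le0$ for $k=2,3$.* The left side of (7) equals $\max\{y_1,\,a+2y_1\}$, and $a+2y_1\le M$. If $y_1\ge0$, then $y_1\le a+2y_1$. If $y_1<0$, then $y_2\ge0$, and (8) with $k=2$ gives $y_1\le y_1+y_2\le M$.

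This proves (7). Apply Lemma 1(iii) with $\lambda=-c$, and then take expectations in (7) with $y=Y$:

$$W_F(v)\le-c+\sum_jE(v_j+Y_j)_+\le-2c+E\max_j(v_j+2Y_j)=W_{2\theta}(v).\qquad\square$$

*Smoothing.* Suppose that $\theta$ has a positive density. Then $X_j$ has support $\mathbb R$. Let $V$ be independent and uniform on $[-\zeta,\zeta]$. The variable $X_j+V$ has a positive density on $\mathbb R$, and (1) gives

$$T_{X_j}(s)\le T_{X_j+V}(s)\le T_{X_j}(s)+\zeta\min\{s,1-s\}.$$

By concavity, $T_{X_j}(s)\ge2T_{X_j}(1/2)\min\{s,1-s\}$, and $T_{X_j}(1/2)>0$. The factor achieved by the smoothed marginals is therefore at most $2+\eta$ for small $\zeta$.

### A.3 Proof of Lemma 2

The upper bound is Lemma 1(ii). For the lower bound, continuity lets us assume $0<p_j<1$ for all $j$. Note that each $U_j$ is independent of the matching.

Call link $j$ *active* if $U_j>1-p_j$. If some link is active, let $J$ be a uniformly random active link.

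Condition on $U_j=u>1-p_j$. If $j$ has a partner $k$, then $U_k=1-u<p_j\le1-p_k$, so $k$ is inactive. Given the matching, the variables of all remaining links are independent of $U_j$. Thus the number $N$ of other active links has a conditional law that does not depend on $u$, and its conditional mean is at most $(1-\gamma)(1-p_j)$. Since $1/(1+N)\ge1-N/2$ for integers $N\ge0$, link $j$ is selected with a conditional probability $r_j$ that does not depend on $u$ and satisfies

$$r_j\ge1-\tfrac12(1-\gamma)(1-p_j). \tag{9}$$

No link is active with probability $\pi=1-\sum_jp_jr_j=\sum_jp_j(1-r_j)$. If $\pi>0$, then on this event choose $J=j$ with probability $p_j(1-r_j)/\pi$, using fresh randomness. The index $J$ now has law $p$.

Let $a_j(u)=P(J=j\mid U_j=u)$. On $(0,1-p_j)$, this is a constant multiple of the conditional probability that no other link is active. It is nondecreasing there, because a partner $k$ is inactive exactly when $u\ge p_k$ and the remaining links are unaffected by $u$. Its average on this interval is $r_j'=p_j(1-r_j)/(1-p_j)$.

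The function $F_j^{-1}$ is also nondecreasing. Chebyshev's integral inequality and centering give

$$\int_0^{1-p_j}F_j^{-1}(u)a_j(u)\,du\ \ge\ r_j'\int_0^{1-p_j}F_j^{-1}(u)\,du=-r_j'\,T_{\epsilon_j}(p_j).$$

Adding the integral over $(1-p_j,1)$ and using (9), we obtain

$$E[\epsilon_j\mathbf 1\{J=j\}]\ge(r_j-r_j')\,T_{\epsilon_j}(p_j)=\frac{r_j-p_j}{1-p_j}\,T_{\epsilon_j}(p_j)\ge\frac{1+\gamma}2\,T_{\epsilon_j}(p_j).$$

Summing over $j$ completes the proof. □

### A.4 Proof of Proposition 2

Let $\theta'$ be the product law with the same marginals $F$ as $\theta$. Lemma 2 with the empty matching gives $W_F\le W_{2\theta'}$. By the NLOD property, $P(\max_j(v_j+2\epsilon_j)\le z)$ is no larger under $\theta$ than under $\theta'$, for every $z$. Therefore

$$W_\theta\le W_F\le W_{2\theta'}\le W_{2\theta}.\qquad\square$$

### A.5 Proof of Proposition 3

Let $S(p)=\sum_j\varphi_j(p_j)$. The sum of $S(se_j+(1-s)e_k)$ over $(j,k)=(1,2),(2,3),(3,1)$ equals $\sum_j[\varphi_j(s)+\varphi_j(1-s)+\varphi_j(0)]$. So does the sum over the reversed pairs. Hence (3) implies (4).

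Put $L=\ln(1/s)$ and let $s\to0$. We have $\epsilon_2-\epsilon_3=G-Z$ and $\epsilon_3-\epsilon_1=Z+G'$. Choosing $a$ in (1) as a function of the Gumbel term alone shows that $g_{23}(s)$ and $g_{31}(s)$ are both at least $T_G(s)$. The $(1-s)$-quantile of $G$ is $L-O(1)$, so $T_G(s)\ge(1-o(1))sL$. Since $g_{12}\ge0$, the left side of (4) is at least $(2-o(1))sL$.

For any integrable $D$ and any $t>0$, Jensen's inequality applied in (1) gives $\exp(tT_D(s)/s)\le Ee^{tD}/s$. That is,

$$T_D(s)\le\frac st\,\big(L+\ln Ee^{tD}\big). \tag{10}$$

The Gumbel moment generating function is finite on $(-\infty,1)$. For $\epsilon_2-\epsilon_1=G+G'$, we may use any $t\in(0,1)$ in (10), so $g_{21}(s)\le(1+o(1))sL$. For $\epsilon_3-\epsilon_2=Z-G$ and $\epsilon_1-\epsilon_3=-G'-Z$, we may use any $t>0$, so $g_{32}(s)$ and $g_{13}(s)$ are $o(sL)$.

Dividing (4) by $sL$ and letting $s\to0$ gives $\kappa\ge2$. Proposition 2 gives $\kappa(\theta)\le2$. □

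### A.6 Proof of Proposition 4

Let $H$ denote Shannon entropy, and put $q=(p_1+p_2,\,p_3+p_4)$. Apply the identity $\ln\sum_je^{z_j}=\max_p\{z\cdot p+H(p)\}$ between the nests and then within each nest. With Lemma 1(i), this yields the known formula (Verboven, 1996)

$$\Omega_{\theta_\mu}(p)=\mu H(p)+(1-\mu)H(q).$$

Since $0\le H(q)\le H(p)$, we have $\Omega_{\theta_\mu}\le H\le\Omega_{\theta_\mu}/\mu$. A centered unit exponential variable has $T(s)=-s\ln s$. These marginals therefore have gain $H$ and achieve the factor $1/\mu$.

For the lower bound, let $m_{jk}=(e_j+e_k)/2$. Every separable $S$ satisfies

$$S(m_{13})+S(m_{24})=S(m_{12})+S(m_{34}).$$

Under (3), the left side is at least $2\ln2$ and the right side is at most $2\kappa\mu\ln2$. Hence $\kappa\ge1/\mu$. □

### A.7 Proof of Proposition 5

By Lemma 1(iv), $g_{jk}(1/2)=d_{jk}/\sqrt{2\pi}$. Suppose that $F$ achieves the factor $\kappa$, and put $u_j=\sqrt{2\pi}\,T_{X_j}(1/2)\ge0$. Then $d_{jk}\le u_j+u_k\le\kappa d_{jk}$ for all $j\ne k$. Taking $k$ nearest to $j$ gives $u_j\le\kappa\sigma_j$. It follows that $d_{jk}\le\kappa(\sigma_j+\sigma_k)$ for all pairs, so $\kappa\ge Q$.

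For the upper bound we use the Sudakov–Fernique inequality in the following form (Chatterjee, 2005). If $A$ and $B$ are normal vectors with $EA=EB$ and $\operatorname{Var}(A_j-A_k)\le\operatorname{Var}(B_j-B_k)$ for all $j,k$, then $E\max_jA_j\le E\max_jB_j$.

Let $\theta'$ be the product of the marginals $F_j=N(0,2Q^2\sigma_j^2)$. For $j\ne k$,

$$d_{jk}^2\le Q^2(\sigma_j+\sigma_k)^2\le2Q^2(\sigma_j^2+\sigma_k^2)\le4Q^2d_{jk}^2 .$$

Thus $W_\theta\le W_{\theta'}\le W_{2Q\theta}$. Lemma 1(i) and Proposition 2 now give

$$\Omega_\theta\le\Omega_{\theta'}\le S_F\le2\Omega_{\theta'}\le4Q\,\Omega_\theta.\qquad\square$$

### A.8 Proof of Proposition 6

Let $t=\tau(f)$ and $t^*=\tau(f^*)$. Apply (6) to each model, with the equilibrium of the other model as $y$. Adding the two inequalities, and using monotonicity of $\tau$ on the left, gives

$$0\le(t^*-t)\cdot(f^*-f)\le[R^*(x^*)-R(x^*)]+[R(x)-R^*(x)]. \tag{11}$$

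Since $R$ and $R^*$ are nonnegative, $\delta\le1$. If $R/b\le R^*\le bR$, the right side of (11) is at most $(1-1/b)[R^*(x^*)+R(x)]$. This proves (i).

If $R\le R^*\le\kappa R$, the objectives in (5) are ordered pointwise. In (11), the second bracket is nonpositive and the first is at most $(1-1/\kappa)R^*(x^*)$. This proves (ii).

For (iii), let $b_F\in[1,\infty]$ be the least $b\ge1$ with $\Omega_\theta/b\le S_F\le b\,\Omega_\theta$. Rescaling the marginals shows that $\inf_Fb_F=\sqrt{\kappa(\theta)}$. By (i), $\sup_\tau\delta\le1-1/b_F$. It suffices to construct, for every $b$ with $1<b<b_F$, affine costs for which $\delta>1-1/b$.

*Choice of constants.* Name the two gains $A$ and $B$ so that $A(p)>bB(p)$ for some $p\in\Delta$. By continuity, we may take $p>0$. Let $g$ be a supergradient at $p$ of the homogeneous extension of $B$. Then $B(p)=g\cdot p$, and $B(y)\le g\cdot y$ for all $y\ge0$. In particular, $g\ge0$.

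Choose $\eta>0$ so small that $c=g+\eta\mathbf 1$ satisfies $A(p)>b\,c\cdot p$. Let

$$r=\max_{y\in\Delta}\frac{A(y)}{c\cdot y}>b,$$

and let $q$ attain the maximum. Fix $\eta'$ with $0<\eta'<(r-1)\eta$. Then $rc_j-\eta'>c_j$ for all $j$.

*Cost functions.* At flow $z$, the bypass costs $\eta z$ and the entry link costs $\eta'z$. If $q_j>0$, let $\tau_j$ be affine with $\tau_j(0)=c_j$ and $\tau_j(q_j)=rc_j-\eta'$. If $q_j=0$, let $\tau_j(z)=rc_j-\eta'+z$. All these functions satisfy A2.

*Equilibria.* A feasible flow is described by its vector $y\ge0$ on the parallel links, with $|y|=\sum_jy_j\le1$. Each model has a unique equilibrium, because its objective is strictly convex.

For the gain $B$, the equilibrium is $y=0$. At the costs it induces, the expression in (6) is at least $\eta(1-|y|)+c\cdot y-B(y)\ge\eta$, and it equals $\eta$ at $y=0$.

For the gain $A$, the equilibrium is $y=q$. At the costs it induces, the expression in (6) is $r\,c\cdot y-A(y)\ge0$, and it equals zero at $y=q$.

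*Flow error.* The definition of $\delta$ is symmetric in the two models. Its denominator is $A(q)+B(0)=r\,c\cdot q$, and its numerator is

$$\eta+\eta'+\sum_j(rc_j-\eta'-c_j)q_j=\eta+(r-1)\,c\cdot q .$$

Hence $\delta>1-1/r>1-1/b$. □

### A.9 Proof of Proposition 7

(i) Let $k=\lceil n/2\rceil$. Take a uniformly random perfect matching of $2k$ points, and delete the last point if $n$ is odd. Every pair of links is matched with probability $\gamma=1/(2k-1)$. Lemma 2 gives the factor $2/(1+\gamma)=2-1/k$.

(ii) For these marginals, $S_F(se_j+(1-s)e_k)=2\min\{s,1-s\}$. The inequality $\Omega_\theta\le S_F$ gives $T_{\epsilon_j-\epsilon_k}(s)/s\le2$. Letting $s\to0$ shows that $\epsilon_j-\epsilon_k\le2$ almost surely, for all $j$ and $k$. Thus the $n$ errors almost surely lie in a random interval of length 2.

The function $\sum_{j<k}|z_j-z_k|$ is convex, so its maximum over $[0,2]^n$ is attained at a vertex and equals $2\lfloor n^2/4\rfloor$. Therefore

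$$\sum_{j<k}E|\epsilon_j-\epsilon_k|\le2\lfloor n^2/4\rfloor .$$

On the other hand, $S_F\le\kappa\,\Omega_\theta$ at the midpoint of an edge gives

$$\frac1\kappa\le T_{\epsilon_j-\epsilon_k}(1/2)\le E(\epsilon_j-\epsilon_k)_+=\tfrac12E|\epsilon_j-\epsilon_k| .$$

Summing over pairs yields $\kappa\ge\binom n2\big/\lfloor n^2/4\rfloor=2-1/\lceil n/2\rceil$. □
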